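# The Factor Two in Fair Bus Stop Placement: Tight Lower Bounds for Verification and for Uncertain Bus Speed

Claude

*Autonomous unpublished manuscript*

## Abstract

In the bus stop model of Bullinger, Elkind, and Latifian, a planner places stops on a line, and riding the bus costs $\alpha<1$ times as much as walking. Putting the stops at quantiles of the agents' terminals always yields a solution in the $2$-core, and in simulations it nearly always yields one in the exact core. We prove that, for every rational $\alpha\in[0,1)$ and every $\epsilon\in(0,1]$, it is NP-hard to distinguish instances where this solution is in the core from instances where it is outside the $(2-\epsilon)$-core. The gap is the largest possible.

We also give unconditional lower bounds. The factor $2$ is optimal if one solution has to serve two values of $\alpha$, however close they are. It is also optimal for deterministic rules that see only the order of the locations, and for $\alpha>0$ this holds even for justified representation. A fully informed planner cannot guarantee any factor below $4/3$.

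## 1 Introduction

A transport authority that decides where a bus will stop must be ready to defend its plan. A group of residents has a strong objection if its share of the budget would pay for other stops that shorten the trip of every member. Plans that admit no such objection form the *core*. The weaker $\beta$-*core* rules out objections only from groups that are $\beta$ times as large as their proposal requires.

Bullinger, Elkind, and Latifian (2024) studied these notions for a bus that follows a fixed road. Their algorithm spaces the stops evenly among the agents' terminals. They proved that its output is in the $2$-core, and that this analysis of the algorithm is tight. In their experiments, however, an integer program confirmed that the output was in the exact core on more than 99.9% of the instances.

This suggests two ways to improve on the factor $2$. The authority could keep the algorithm and certify a better factor for the instance at hand. Or it could look for a better algorithm. We prove lower bounds for both approaches.

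### 1.1 Our Contribution

Our main result concerns certification. For every rational $\alpha\in[0,1)$, it is NP-hard to tell whether the algorithm's output is in the core or outside the $(2-\epsilon)$-core (Theorem 3.3). So, unless $\mathrm{NP}=\mathrm{coNP}$, short certificates cannot always establish a fixed factor below $2$, even for outputs that are in the core. In particular, core membership on a line is coNP-complete.

The reduction has little to work with, since each agent uses just two stops and has single-peaked preferences over each of them. We exploit the fact that one stop can serve agents with very different tolerances for walking. This lets us encode many constraint satisfaction problems, at different length scales, on the same stretch of road.

We then turn to other algorithms. The original one uses neither $\alpha$ nor the distances, and we show that ignoring either already makes the factor $2$ optimal.

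- For any two distinct values of $\alpha$ in $[0,1)$, there is an instance whose core is non-empty for each value, but where no feasible solution is in the $(2-\epsilon)$-core for both (Theorem 4.1).
- No deterministic rule that sees only the order of the locations guarantees the $(2-\epsilon)$-core. For $\alpha\in(0,1)$, no such rule even guarantees $(2-\epsilon)$-justified representation (Theorem 4.2).
- For every $\alpha\in[0,1)$ and every $\beta\in[1,4/3)$, the $\beta$-core may contain no feasible solution (Theorem 4.3). This bound applies to all rules.

The last bound is the only one that is not matched by an upper bound. We do not determine where in $[4/3,2]$ the best factor for a fully informed planner lies.

### 1.2 Related Work

The model and the upper bound of $2$ are due to Bullinger et al. (2024). They show that their own algorithm can miss the $(2-\epsilon)$-core, and that it can violate justified representation when $\alpha>0$. Theorems 4.1 and 4.2 reuse the deviations behind these two examples: in the first, a coalition shares a single stop at one end of its trips, and in the second, it moves both stops inward. They leave open whether the core can be empty.

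Aziz et al. (2026) extend the model to general metric spaces. There they prove that justified representation may be unattainable, with a lower bound of $1.366$ on approximation in *cost*. Our factors measure *coalition size* and hold on a line. They describe the complexity of checking the core as unsettled, even in their more general setting. Bullinger et al. (2026) and Deltl et al. (2026) study the complexity of optimization in related transport models.

For approval-based committees, core membership is coNP-complete (Brill et al., 2020). Munagala et al. (2022) introduced the problem of estimating a given committee's core factor and proved it hard to approximate within any factor below $1+1/e$. Their reduction uses approval sets that encode maximum coverage, so it does not apply to our geometric preferences. We borrow their view of verification as a density problem. Our use of many scales, of which any one deviation can exploit only a few, is also similar in spirit to their logarithmic integrality gap.

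Lemma 3.1 composes a game with a sampler, as in the fortification technique of Moshkovitz (2014). Theorem 4.3 combines a Condorcet cycle with a budget just below two, an idea that Jiang et al. (2020) used for unrestricted preferences.

## 2 Model

We write $[k]=\{1,\dots,k\}$. Fix $\alpha\in[0,1)$. An instance of $\alpha$-BSP consists of a set $N$ of $n$ agents, a finite set $V\subseteq\mathbb Q$ of potential stops, a budget $b\in\mathbb N$, and *terminals* $\ell_i<r_i$ in $V$ for each agent $i$. A *solution* is a set $S\subseteq V$, and it is *feasible* if $|S|\le b$. Its cost for agent $i$ is
$$c_i(S)=\min\Big\{r_i-\ell_i,\ \min_{x,y\in S}\big(|\ell_i-x|+\alpha|x-y|+|y-r_i|\big)\Big\}.$$
Agent $i$ *prefers* $T$ to $S$ if $c_i(T)<c_i(S)$.

**Definition 2.1.** Let $\beta\ge1$. A non-empty set $T\subseteq V$ *$\beta$-blocks* $S$ if at least $\beta|T|n/b$ agents prefer $T$ to $S$. A solution is in the *$\beta$-core* if no set $\beta$-blocks it. It provides *$\beta$-justified representation ($\beta$-JR)* if no set of two stops $\beta$-blocks it. We omit $\beta$ when it equals $1$.

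It helps to remove the part of the cost that no solution can avoid. Define the *excess* of agent $i$ as
$$\xi_i(S)=\frac{c_i(S)-\alpha(r_i-\ell_i)}{1-\alpha},$$
and let
$$\rho=\frac{1+\alpha}{1-\alpha}\ge1,\qquad h(z)=\begin{cases}z&\text{if }z\ge0,\\ \rho|z|&\text{if }z<0.\end{cases}$$
Excess and cost induce the same preferences. In terms of excess, walking forward costs $1$ per unit, walking backward costs $\rho$, and riding is free.

**Lemma 2.2.** *For every agent $i$ and solution $S$,*
$$\xi_i(S)=\min\Big\{r_i-\ell_i,\ \min_{x\in S}h(x-\ell_i)+\min_{y\in S}h(r_i-y)\Big\}.$$

*Proof.* Note that $(1-\alpha)h(z)=|z|-\alpha z$. Hence, for $x\le y$, the trip via $x$ and $y$ has excess $h(x-\ell_i)+h(r_i-y)$. For $x>y$, both this expression and the cost of the trip are at least $(x-\ell_i)+(r_i-y)>r_i-\ell_i$. Such pairs therefore affect neither side of the equation. ∎

**Example 2.3.** Let $K\ge2\rho+1$ be an integer, and let $x=-(K+1)$, $y=K$, and $y'=K+2$. Take $V=\{x,0,y,y'\}$ and three agents. Call $r_i-\ell_i-\xi_i(S)$ the *saving* of agent $i$. The table lists the savings from the stop at $0$ together with one further stop.

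| Agent | Terminals | $\{0,x\}$ | $\{0,y\}$ | $\{0,y'\}$ |
|---|---|---|---|---|
| 1 | $(x,y')$ | $K+1$ | $K$ | $K+2$ |
| 2 | $(x,y)$ | $K+1$ | $K$ | $K-2\rho$ |
| 3 | $(0,y)$ | $0$ | $K$ | $K-2\rho$ |

Replacing $y$ by $x$ helps agents 1 and 2. Replacing $x$ by $y'$ helps agents 1 and 3. Replacing $y'$ by $y$ helps agents 2 and 3. In each case, both agents gain at least $1$. ◁

The algorithm QUANTILE selects, for each $k\in[b]$, the leftmost $v\in V$ such that at least $2nk/b$ terminals, counted with multiplicity, lie at or before $v$. Algorithm 1 of Bullinger et al. (2024) uses the thresholds $k\lfloor 2n/b\rfloor$ instead. We do not round, since rounding down can leave many terminals beyond the last stop. The two versions coincide when $b$ divides $2n$, as it does in our hardness result. For completeness, we recall the argument for the upper bound.

**Proposition 2.4** (Bullinger et al., 2024). *The output of QUANTILE is in the $2$-core for all $\alpha\in[0,1)$ simultaneously.*

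*Proof.* Let $S$ be the output, and suppose that an agent prefers $T$. By Lemma 2.2, some $t\in T$ is strictly better than every stop in $S$ for one of her terminals. That terminal and $t$ lie in the same component of $\mathbb R\setminus S$. Each component contains fewer than $2n/b$ terminals, so fewer than $2|T|n/b$ agents prefer $T$. ∎

## 3 Verification

In this section, we show that it is hard to distinguish the best possible behavior of QUANTILE from the worst. We first construct constraint systems in which even small sets of variables cannot satisfy many of their constraints. We then turn these into a density problem about intervals, which we finally embed into the bus stop model.

### 3.1 Games with Local Soundness

A *game* with label set $[R]$ is a bipartite multigraph in which each edge $e=(u,v)$, written from left to right, carries a map $\pi_e:[R]\to[R]$. A labeling $\phi$ of the vertices *satisfies* $e$ if $\pi_e(\phi(u))=\phi(v)$. The *value* of the game is the largest fraction of edges that a labeling can satisfy. We rely on the following standard result.

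**Label Cover Theorem** (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity). *For every $\sigma>0$, there are an integer $R_0$ and a polynomial-time map from 3-CNF formulas to games with label set $[R_0]$, in which vertices on the same side have equal degree. Satisfiable formulas yield value $1$, and unsatisfiable formulas yield value at most $\sigma$.*

A blocking coalition may be tiny, so we need a bound that scales with the part of the game in use. Given lists $L(w)\subseteq[R]$, call an edge $e=(u,v)$ *consistent* if $\pi_e(L(u))\cap L(v)\ne\varnothing$.

**Lemma 3.1.** *For every integer $K\ge1$ and every $\eta>0$, there are an integer $R$ and a polynomial-time map from 3-CNF formulas to games with label set $[R]$ such that the following hold. All vertices have the same degree $D$, which may depend on the formula. Moreover:*

1. *If the formula is satisfiable, the game has value $1$.*
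2. *Otherwise, for all lists of size at most $K$, the number of consistent edges is at most $\eta D\cdot|\{w:L(w)\neq\varnothing\}|$.*

*Proof.* Choose $\sigma>0$ and $d\in\mathbb N$ with $K\sqrt\sigma+1/\sqrt d\le\eta$. Apply the Label Cover Theorem to obtain a game with sides $X,Y$ and edge set $F$.

The new left side $U$ contains $|Y|$ copies of each tuple in $X^d$. The new right side $U'$ contains $|X|^d$ copies of each $y\in Y$. Let $R=R_0^d$, and read left labels as tuples in $[R_0]^d$. For each tuple $(x_1,\dots,x_d)$, each $i\in[d]$, and each edge $e=(x_i,y)\in F$, join every copy of the tuple to every copy of $y$ by an edge with the map $(a_1,\dots,a_d)\mapsto\pi_e(a_i)$.

Vertices on the same side have equal degree, and $|U|=|U'|$, so the graph is regular. A labeling that satisfies all of $F$ extends coordinatewise to the new game. This proves the first claim.

Now let the formula be unsatisfiable. A uniformly random new edge is obtained by independently choosing $i$, the coordinates other than $x_i$, the two copy numbers, and $e\in F$. Once everything except $e$ is fixed, a labeling of the new game induces a labeling of the old one. Hence, the new game has value at most $\sigma$.

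Fix lists of size at most $K$, and let $\gamma$ be the fraction of consistent edges. Drawing a random label from each non-empty list satisfies each consistent edge with probability at least $1/K^2$. Thus,
$$\gamma\le K^2\sigma.\tag{1}$$

Let $A\subseteq U$ and $B\subseteq U'$ be the sets of vertices with non-empty lists, and put $\mu=|A|/|U|$ and $\mu'=|B|/|U'|$. For $x\in X$, pick a random edge $(x,y)$ at $x$ and a random copy of $y$, and let $p(x)$ be the probability that this copy is in $B$. For uniform $x$, regularity implies that $p(x)$ has mean $\mu'$. Its variance is at most $\mu'$, because $0\le p(x)\le1$.

If $u$ is a copy of $(x_1,\dots,x_d)$, the fraction of its edges that lead to $B$ is $P(u)=\frac1d\sum_ip(x_i)$. For uniform $u$, this has mean $\mu'$ and variance at most $\mu'/d$. By the Cauchy–Schwarz inequality,
$$\gamma\le\mathbb E[\mathbf 1_AP]=\mu\mu'+\mathbb E[\mathbf 1_A(P-\mu')]\le\mu\mu'+\sqrt{\mu\mu'/d}.\tag{2}$$
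Combining (1) and (2), we get
$$\gamma\le\min\{K^2\sigma,\mu\mu'\}+\sqrt{\mu\mu'/d}\le\Big(K\sqrt\sigma+\frac1{\sqrt d}\Big)\sqrt{\mu\mu'}\le\eta(\mu+\mu').$$
Multiplying by the number of edges, $D|U|$, proves the second claim. ∎

### 3.2 Pairs of Intervals

An *interval pair* consists of two non-empty sets of consecutive integers that have the same size. A set $H$ of integers *covers* the pair if it meets both sets. Given a multiset of interval pairs, let $\operatorname{cov}(H)$ be the number of pairs that $H$ covers.

If all intervals are singletons, maximizing $\operatorname{cov}(H)/|H|$ is the densest subgraph problem, which is solvable in polynomial time (see Charikar, 2000). With nested intervals, it becomes hard to approximate within any constant. The idea is to stack $J$ games so that one well-placed point scores in all of them. A cluster of badly placed points can score well in at most one: it is too expensive for the coarser games and too small for the finer ones.

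**Proposition 3.2.** *For every even $J\ge2$, there is a polynomial-time map from 3-CNF formulas to polynomially bounded integers $Q$ and $\Delta\ge J$ and a multiset, of even size, of interval pairs in $[Q]$, such that:*

1. *If the formula is satisfiable, some non-empty $H\subseteq[Q]$ has $\operatorname{cov}(H)\ge J\Delta|H|/2$.*
2. *Otherwise, every $H\subseteq[Q]$ has $\operatorname{cov}(H)\le3\Delta|H|$.*

*Proof.* Let $K_1=J$. For $j=1,\dots,J$, apply Lemma 3.1 to the formula with parameters $K_j$ and $\eta_j=1/(JK_j)$. This gives a game $G_j$ with vertex set $W_j$, degree $D_j$, and label set $[R_j]$. Then set
$$K_{j+1}=J\,R_1\cdots R_j.$$
The numbers $K_j$ and $R_j$ depend only on $J$. Let $\Delta=JD_1\cdots D_J$.

A *site* is an element of $W=W_1\times\dots\times W_J$. Let $Q=|W|R_1\cdots R_J$, and split $[Q]$ into equal blocks of consecutive integers, one per site. Identify the points of each block with the vectors in $[R_1]\times\dots\times[R_J]$, in lexicographic order. The points in the block of $w$ that begin with $a_1,\dots,a_j$ form an interval $I(w;a_1,\dots,a_j)$, whose size depends only on $j$.

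An edge $e=(u,v)$ of $G_j$, together with a choice of all site coordinates other than the $j$th, defines a *link of level $j$*. It joins the two sites $w$ and $w'$ that have these coordinates and satisfy $w_j=u$ and $w'_j=v$. Each site lies on exactly $D_j$ links of level $j$. For each such link and each $(a_1,\dots,a_j)\in[R_1]\times\dots\times[R_j]$, create $\Delta/D_j$ copies of the pair
$$I(w;a_1,\dots,a_{j-1},a_j),\qquad I(w';a_1,\dots,a_{j-1},\pi_e(a_j)).\tag{3}$$
All multiplicities are even. Since $J$ is constant, the construction takes polynomial time.

*Satisfiable formulas.* Let $\phi_j$ satisfy all edges of $G_j$. Let $H$ contain the point $(\phi_1(w_1),\dots,\phi_J(w_J))$ from the block of each site $w$. The ends of a link of level $j$ agree in their first $j-1$ coordinates, so $H$ covers one of the pairs (3) for every link. There are $|W|D_j/2$ links of level $j$. Hence, $\operatorname{cov}(H)\ge J\Delta|W|/2=J\Delta|H|/2$.

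*Unsatisfiable formulas.* Fix $H$, and let $k_w$ be the number of its points in the block of $w$. For a link $z$ of level $j$ with ends $w,w'$, let $k(z)=\max\{k_w,k_{w'}\}$. Let $\nu(z)$ be the number of vectors $(a_1,\dots,a_j)$ whose pair (3) is covered. The first intervals of these pairs are disjoint, so
$$\nu(z)\le\min\{k(z),\ R_1\cdots R_j\}.$$
We have
$$\frac{\operatorname{cov}(H)}{\Delta}=\sum_{j=1}^J\frac1{D_j}\sum_{z\text{ of level }j}\nu(z).\tag{4}$$
We split the links into three classes and show that each class contributes at most $|H|$ to (4).

- **Links of level $j$ with $k(z)\le K_j$.** Fixing all coordinates except the $j$th partitions the sites and the links of level $j$ into copies of $G_j$. If $k_w\le K_j$, let $L(w)$ be the set of $j$th entries of the points of $H$ in the block of $w$. Otherwise, let $L(w)=\varnothing$. Every link in this class with $\nu(z)>0$ is consistent, and at most $|H|$ lists are non-empty. Applying Lemma 3.1 to each copy shows that there are at most $\eta_jD_j|H|$ such links. Each has $\nu(z)\le K_j$, so level $j$ contributes at most $K_j\eta_j|H|=|H|/J$.

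- **Links of level $j$ with $k(z)>K_{j+1}$.** Here, $\nu(z)\le R_1\cdots R_j<k(z)/J$. The sum of $k(z)$ over all links of level $j$ is at most $D_j|H|$. Again, level $j$ contributes at most $|H|/J$.

- **Links of level $j$ with $K_j<k(z)\le K_{j+1}$.** Charge $\nu(z)\le k(z)$ to an end $w$ with $k_w=k(z)$. Level $j$ contributes at most the sum of $k_w$ over the sites with $K_j<k_w\le K_{j+1}$. These ranges are disjoint for different $j$, so all levels together contribute at most $|H|$.

Therefore, $\operatorname{cov}(H)\le3\Delta|H|$. ∎

### 3.3 Hardness of Verification

We now represent each interval pair by a group of agents whose common origin is narrowly missed by QUANTILE. A stop at the origin lets them accept some walking at the other end of their trips. Half of the group will accept a stop in the first interval, and the other half a stop in the second. One half can almost pay for the stop at the origin, so the group has money to spare only if both intervals are met.

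**Theorem 3.3.** *Let $\alpha\in[0,1)$ be rational and let $\epsilon\in(0,1]$. There is a polynomial-time map from 3-CNF formulas to instances of $\alpha$-BSP, with $b$ dividing $2n$, such that the output $S$ of QUANTILE has the following properties.*

1. *If the formula is unsatisfiable, $S$ is in the core.*
2. *If the formula is satisfiable, $S$ is not in the $(2-\epsilon)$-core.*

*In both cases, $S$ exhausts the budget, provides JR, and is Pareto-optimal among feasible solutions.*

*Proof.* Choose an even $J$ with
$$\frac{2}{\left(1+\frac1{6J}\right)\left(1+\frac6J\right)}\ge2-\epsilon,$$
and apply Proposition 3.2. Number the interval pairs $1,\dots,p$, and recall that $p$ is even. Set $Z=3\Delta$ and $q=2Z+1$. If the intervals of pair $g$ have $m_g$ elements each, let
$$o_g=3Qg,\qquad \lambda_g=\frac{\rho}{1+\rho}\Big(m_g-\frac12\Big).$$
Note that $0<\lambda_g<Q$. Call $(o_g-Q,o_g+Q)$ the *district* of $g$. The districts are disjoint. To their right, we place $Z$ copies of $[Q]$, with offsets $t_z=3Q(p+z)$ for $z\in[Z]$.

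*Active agents.* For each pair $g$, each $z\in[Z]$, and each of the two intervals $I=\{a,\dots,a+m_g-1\}$ of $g$, create an agent $i$ with
$$\ell_i=o_g,\qquad r_i=t_z+a-\delta_i+\lambda_g.$$
There are $2Zp$ such agents. Choose the numbers $\delta_i\in(0,\frac12)$ one at a time from $\{k/(4Zp+2):k\in[2Zp]\}$, so that all right terminals are distinct.

The *window* of $i$ is the set of points $y$ with $h(r_i-y)<\lambda_g$. It equals
$$\Big(r_i-\lambda_g,\ r_i+\frac{\lambda_g}{\rho}\Big)=\Big(t_z+a-\delta_i,\ t_z+a+m_g-\frac12-\delta_i\Big).$$
The window contains $t_z+I$. It is contained in the union of the *cells* $[t_z+x-\frac12,\ t_z+x+\frac12)$ with $x\in I$.

*Passive agents.* Match the $p$ points $o_g+\lambda_g$ into pairs, and let one agent travel between the points of each pair. Likewise, match the $2Zp$ right terminals of active agents into pairs, and let $2Z$ agents travel between the points of each pair.

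Let $V$ consist of all terminals and all points $t_z+x$ with $z\in[Z]$ and $x\in[Q]$. Set $b=pq$.

*The output of QUANTILE.* From left to right, each district has $2Z$ terminals at $o_g$, followed by one at $o_g+\lambda_g$. After the districts come $2Zp$ points with exactly $q$ terminals each. Hence, $2n=pq+2Zpq=pq^2$ and $2n/b=q$. The output is
$$S=\{o_g+\lambda_g:g\in[p]\}\cup\{r_i:i\text{ is active}\},$$
and $|S|=b$.

Passive agents have excess $0$ under $S$, so they never prefer another solution. Consider an active agent $i$ created for $g$, $z$, and $I$. Her trip is longer than $Q$, and $o_g+\lambda_g$ is the only stop of $S$ in her district. Thus, $\xi_i(S)=\lambda_g$. Since $h(x)\ge|x|$, Lemma 2.2 gives the following.

- **(a)** If $i$ prefers $T$, then $T$ meets both the district of $g$ and the window of $i$.
- **(b)** If $T$ contains $o_g$ and a point of $t_z+I$, then $i$ prefers $T$.

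By (a), a set of two stops is preferred only by agents from a single district. There are $2Z<2n/b$ active agents in a district, so $S$ provides JR. Every solution that keeps all passive agents at excess $0$ contains $S$. As $|S|=b$, it follows that $S$ is Pareto-optimal.

*Unsatisfiable formulas.* Let $T\subseteq V$ be non-empty. Let $\Gamma$ be the set of pairs whose district meets $T$. For $z\in[Z]$, let $H_z$ be the set of $x\in[Q]$ such that the cell of $t_z+x$ meets $T$. Districts and cells are pairwise disjoint, so
$$|T|\ge|\Gamma|+\sum_{z}|H_z|.$$
Consider the two agents created for $g$ and $z$. By (a), neither prefers $T$ unless $g\in\Gamma$, and at most one does unless $H_z$ covers $g$. By Proposition 3.2, the number of agents who prefer $T$ is therefore at most
$$Z|\Gamma|+\sum_z\operatorname{cov}(H_z)\le Z|\Gamma|+Z\sum_z|H_z|\le Z|T|<\frac nb|T|.$$
Hence, $S$ is in the core.

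*Satisfiable formulas.* Take a non-empty $H$ with $\operatorname{cov}(H)\ge J\Delta|H|/2=JZ|H|/6$, and let
$$T=\{o_g:H\text{ covers }g\}\cup\{t_z+x:z\in[Z],\ x\in H\}.$$
Then $|T|=\operatorname{cov}(H)+Z|H|\le(1+6/J)\operatorname{cov}(H)$. By (b), at least $2Z\operatorname{cov}(H)$ agents prefer $T$. Using $n/b=Z+\frac12$ and $Z\ge3J$, we obtain
$$\frac{2Z\operatorname{cov}(H)}{|T|\,n/b}\ge\frac{2}{\left(1+\frac1{2Z}\right)\left(1+\frac6J\right)}\ge2-\epsilon.$$
So $T$ $(2-\epsilon)$-blocks $S$. ∎

A blocking set can be checked in polynomial time. Together with Proposition 2.4, the theorem thus settles the complexity of verification for every rational factor.

**Corollary 3.4.** *Fix rational numbers $\alpha\in[0,1)$ and $\beta\ge1$. If $\beta<2$, deciding whether the output of QUANTILE is in the $\beta$-core is coNP-complete. If $\beta\ge2$, the answer is always yes.*

The theorem also rules out weaker forms of certification. Suppose that every output in the core had a polynomial-size, efficiently checkable proof of membership in the $(2-\epsilon)$-core, such as a system of prices. Then every unsatisfiable formula would have a short proof of unsatisfiability, and $\mathrm{NP}=\mathrm{coNP}$.

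## 4 Fairness

We now ask whether another rule can offer a better guarantee. The bounds in this section need no complexity assumptions.

### 4.1 Limitations under Partial Information

Stops stay in place while the speed of the bus changes, for instance between peak and off-peak hours. By Proposition 2.4, this does not affect the guarantee of QUANTILE. Any better factor can be destroyed by an arbitrarily small change. In the following construction, the value of $\alpha$ decides which end of a trip matters more.

**Theorem 4.1.** *Let $0\le\alpha_1<\alpha_2<1$ and $\epsilon\in(0,1]$. There is an instance that has a feasible core solution for $\alpha_1$ and one for $\alpha_2$, but no feasible solution that is in the $(2-\epsilon)$-core for both.*

*Proof.* Let $\rho_1<\rho_2$ be the corresponding values of $\rho$, and choose a rational $s\in(\rho_1,\rho_2)$. Take an integer $\Lambda>\rho_2$ so large that $\theta=1-1/\Lambda$ satisfies $\rho_1<\theta s$ and $s<\theta\rho_2$. Choose an integer $t\ge3$ with $2t^2/(t+1)^2\ge2-\epsilon$.

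Let $n=t(t+1)$, $b=2t^2=2n-2t$, and $C=\Lambda^{n+1}$. Agent $j\in[n]$ has terminals
$$\ell_j=\Lambda^j,\qquad r_j=C+s\Lambda^j.$$
The set $V$ consists of the terminals, $0$, and $C$.

Every point of $V\setminus\{\ell_j\}$ lies at least $\theta\Lambda^j$ to the left of $\ell_j$ or at least $\theta\Lambda^{j+1}$ to its right. The same holds for $r_j$, with both distances multiplied by $s$. Also, $r_j-\ell_j\ge\theta\Lambda^{j+1}+s\Lambda^j$. So, whenever $\rho\le\Lambda$, Lemma 2.2 gives
$$\ell_j\notin S\ \Rightarrow\ \xi_j(S)\ge\theta\rho\Lambda^j,\qquad r_j\notin S\ \Rightarrow\ \xi_j(S)\ge\theta s\Lambda^j,\tag{5}$$
as well as
$$\xi_j(\{\ell_j,C\})\le s\Lambda^j,\qquad \xi_j(\{0,r_j\})\le\rho\Lambda^j.\tag{6}$$

A feasible solution $S$ omits at least $2t$ terminals, so it omits $t$ left terminals or $t$ right terminals.

- In the first case, let $T$ consist of these $t$ terminals and $C$. By (5) and (6), the $t$ agents concerned prefer $T$ whenever $s<\theta\rho$. This holds for $\alpha_2$.
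- In the second case, let $T$ consist of these $t$ terminals and $0$. The $t$ agents concerned prefer $T$ whenever $\rho<\theta s$. This holds for $\alpha_1$.

In either case, $T$ $(2-\epsilon)$-blocks $S$, because
$$\frac{t}{|T|\,n/b}=\frac{2t^2}{(t+1)^2}\ge2-\epsilon.$$

It remains to find a core solution for each value separately. Select all terminals, except that for $j\in\{2,4,\dots,4t\}$ we omit $\ell_j$ if $\rho<s$, and $r_j$ if $s<\rho$. This is possible because $4t\le n$, and it uses exactly $b$ stops. An affected agent $j$ can use the corresponding terminal of agent $j-1$, so her excess is at most $\theta\min\{\rho,s\}\Lambda^j$. By (5), she prefers a set $T$ only if it contains both of her terminals. All other agents have excess $0$. Thus, at most $|T|/2<|T|n/b$ agents prefer any non-empty $T$. ∎

Next, we let the planner know $\alpha$ but not the distances. A deterministic rule that outputs feasible solutions is *order-based* if the ranks in $V$ of its stops are determined by $\alpha$, $b$, $|V|$, and the ranks of each agent's terminals.

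QUANTILE is order-based, so such rules can guarantee the $2$-core, and hence $2$-JR. For $\alpha=0$, the quantile approach even yields exact JR (Bullinger et al., 2024). We show that the best order-based factor for JR jumps to $2$ as soon as $\alpha$ is positive.

**Theorem 4.2.** *Let $\epsilon\in(0,1]$. For every $\alpha\in[0,1)$, no order-based rule always outputs a solution in the $(2-\epsilon)$-core. For every $\alpha\in(0,1)$, no order-based rule always provides $(2-\epsilon)$-JR.*

*Proof.* For the first claim, fix an integer $\Lambda>\rho$, and build the instance of Theorem 4.1 twice: once with a rational $s\in(0,\theta\rho)$ and once with a rational $s>\rho/\theta$. The order of the locations is the same, so the rule omits the same terminals in both. If it omits $t$ left terminals, it is $(2-\epsilon)$-blocked in the first instance. Otherwise, it is $(2-\epsilon)$-blocked in the second.

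For the second claim, let $k$ be large, $n=k^3$, and $b=k(k-1)$. Let $V$ consist of the terminals, in the order
$$\ell_1<\dots<\ell_n<r_1<\dots<r_n.$$
This determines which terminals form the rule's output $S$. We choose their positions afterwards.

Split the agents into $k$ consecutive blocks of size $k^2$. By averaging, there is a $j\in[k-1]$ such that $S$ contains $u$ left terminals of block $j+1$ and $v$ right terminals of block $j$, where $u+v\le k$. Block $j+1$ then contains a non-empty run $A$ of at least $k^2/(u+1)-1$ consecutive agents whose left terminals are not in $S$. Similarly, block $j$ contains a non-empty run $B$ of at least $k^2/(v+1)-1$ consecutive agents whose right terminals are not in $S$. For large $k$,
$$|A|+|B|\ge\frac{4k^2}{k+2}-2\ge(2-\epsilon)\frac{2k^2}{k-1}=(2-\epsilon)\frac{2n}{b}.$$

Since $\rho>1$, we can choose a rational $\delta$ with $0<\delta<(\rho-1)/(2\rho+1)$. Let $\Lambda\ge\rho+2$ be an integer, and let $C=2\Lambda+3$. Assign distinct rational positions that respect the order, as follows.

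- Put $\ell_i$ in $[0,\delta]$ if $i$ precedes $A$, in $[1,1+\delta]$ if $i\in A$, and in $[\Lambda,\Lambda+1]$ if $i$ follows $A$.
- Put $C-r_i$ in $[0,\delta]$ if $i$ follows $B$, in $[1,1+\delta]$ if $i\in B$, and in $[\Lambda,\Lambda+1]$ if $i$ precedes $B$.

Let $T$ consist of one left terminal from $A$ and one right terminal from $B$. Consider $i\in A$. No stop of $S$ lies in $(\delta,\Lambda)$, and $r_i>\Lambda$, so
$$\xi_i(S)\ge\min\{\rho(1-\delta),\ \Lambda-1-\delta\}=\rho(1-\delta).$$
Since $i$ follows $B$, we also have $\xi_i(T)\le\rho\delta+1+\delta<\rho(1-\delta)$. Hence, $i$ prefers $T$. Every agent in $B$ precedes $A$, so the mirror image of this argument applies to $B$. Thus, $T$ $(2-\epsilon)$-blocks $S$. ∎

### 4.2 Limitations under Full Information

Finally, we consider a planner who knows the whole instance. We nest copies of Example 2.3 around a common stop and give the planner slightly fewer than two stops per copy. Some copies then receive at most one stop. Two thirds of their agents can deviate together, sharing the cost of the common stop.

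**Theorem 4.3.** *For every $\alpha\in[0,1)$ and every $\beta\in[1,4/3)$, there is an instance of $\alpha$-BSP in which no feasible solution is in the $\beta$-core.*

*Proof.* Choose an integer $t\ge1$ with $4t^2/(3(t+1)^2)\ge\beta$. Let $K$ be as in Example 2.3, and let $\Lambda=2K+5$. For each $j\in[t(t+1)]$, take a copy of the example with all positions multiplied by $\Lambda^j$. Its three agents and three non-zero locations form *level $j$*. Thus, $n=3t(t+1)$. Set $b=2t^2$.

If a solution contains $0$, then, by Lemma 2.2, an agent's saving is the sum of her benefits on the two sides of $0$. A stop at distance $w$ from $0$ gives a terminal at distance $z$ on the same side the benefit
$$z-h(z-w)=\min\{w,\ z-\rho(w-z)\}.$$
On each side she takes the best benefit, which is non-negative because of the stop at $0$. The displayed quantity is at most $w$, and it is at most $0$ if $w\ge2z$. So, for an agent of level $j$, stops of higher levels give no benefit. Stops of lower levels give at most $(K+2)\Lambda^{j-1}<\Lambda^j/2$ on each side.

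Let $S$ be feasible. At most $t^2$ levels contain two or more stops of $S$, so we can fix $t$ levels that contain at most one. Enlarge $S$ to a set $S'$ that contains $0$ and exactly one stop in each of these levels. For an agent in such a level $j$, the saving under $S'$ is strictly less than $(\tau+1)\Lambda^j$, where $\tau$ is her entry for that stop in the table of Example 2.3.

By the example, each of the $t$ levels has another stop for which the entries of two of its agents are larger by at least $1$. Let $T$ consist of these $t$ stops and $0$. Then $2t$ agents prefer $T$ to $S'$, and hence to $S$. Since
$$\frac{2t}{|T|\,n/b}=\frac{4t^2}{3(t+1)^2}\ge\beta,$$
the set $T$ $\beta$-blocks $S$. ∎

## 5 Conclusion

The factor $2$ of the quantile algorithm is optimal in three senses. Unless $\mathrm{NP}=\mathrm{coNP}$, no smaller constant can be certified for all of its outputs that are in the core. No smaller constant can be guaranteed for two bus speeds at once. And no deterministic order-based rule achieves a smaller constant, even for justified representation when $\alpha>0$.

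The main remaining question is the best factor under full information, which lies between $4/3$ and $2$. Our results show that any rule that improves on $2$ must use both the distances and the precise value of $\alpha$. It would also be useful to find natural restrictions on demand under which the core can be verified efficiently. Our reduction uses many nested length scales, so instances with few scales are a natural place to start.
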